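# A Short Convergence Proof for Newton's Method for Generalized Equations on Riemannian Manifolds

Claude

*Autonomous unpublished manuscript*

We give a short proof of the local and semi-local convergence theorems of Adly, Ngai and Nguyen for a retraction-based Newton method on a complete finite-dimensional Riemannian manifold. As in their work, one linearization is assumed metrically regular, the retraction and the derivative satisfy Lipschitz-type conditions, and the initial error or residual is small. The proof rests on one Lipschitz estimate and one minimization over a compact set. The local theorem follows once two omissions in its statement are repaired. The semi-local theorem follows in full except for one explicit error bound, which we show to be false as printed. We prove that bound as printed when the modulus controlling the retraction is convex, and with a corrected constant in general.

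*Keywords:* Generalized equation, Newton's method, Riemannian manifold, retraction, metric regularity, Kantorovich theorem.

## 1. Introduction

Our subject is the generalized equation

$$0\in f(x)+F(x), \tag{1}$$

where $\mathcal M$ is a complete finite-dimensional Riemannian manifold, $f:\mathcal M\to\mathbb R^n$ is smooth, and $F:\mathcal M\rightrightarrows\mathbb R^n$ has closed graph. Nonlinear equations and the cone inclusions of [14] are special cases. Given a retraction $R$, Adly, Ngai and Nguyen [2] solve (1) by the scheme

$$0\in f(x_k)+\mathscr Df(x_k)v_k+F(R_{x_k}(v_k)),\qquad x_{k+1}=R_{x_k}(v_k). \tag{2}$$

Their main results are a local theorem [2, Theorem 4.2] and a Kantorovich-type theorem [2, Theorem 4.3]. The proofs carry metric regularity from one tangent space to another by two infinite iterations, each governed by a system of parameter inequalities. They also need a separate Taylor estimate along retraction curves.

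We regard the linearizations instead as functions on a single ball of $\mathcal M$:

$$h_y(z)=f(y)+\mathscr Df(y)R_y^{-1}(z).$$

A Newton step from $y$ is then a solution of $0\in h_y(z)+F(z)$, and $F$ stays the same from step to step. One bound on the Lipschitz constant of $h_p-h_q$ does all the work. It shows that a step exists, by minimizing a residual over a compact set. Integrated along a geodesic, it gives the Taylor estimate. Regularity is never transferred, and no perturbation or fixed point theorem is invoked.

Theorems 4.2 and 4.3 below correspond to the theorems of [2] with the same numbers. The printed statements cannot be kept word for word, for the following reasons.

- In the local theorem, the constant $K^*$ must contain the modulus of regularity, and the starting point must lie in the ball where the hypotheses hold. The proof in [2] uses both facts. With these repairs we obtain the whole theorem.
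- In the semi-local theorem, the explicit bound for $\alpha<1$ in [2, (32)] is false in general (Example 4.6). We prove all the other conclusions under the original hypotheses. We prove this bound as printed if the modulus $L_1$ of Section 2 is convex, for instance linear. For arbitrary $L_1$ we prove it when the hypotheses hold with a corrected constant.

Several ingredients have a history. Comparing models through the Lipschitz constant of their difference is Robinson's idea of point-based approximation [12]; see [8] for generalized equations. In Banach spaces, Kantorovich-type theorems have been obtained by applying the set-valued contraction principle [5] to the initial linearization [4, 13]. Our minimization is a compact version of the variational approach to the Lyusternik–Graves theorem [3, 10]. The use of Kantorovich's majorant as an invariant is close to [7], and the error bound is that of Gragg and Tapia [9]. Louzeiro, Silva, Yuan and Zhang [11] also write the Newton step on the manifold. They treat an inexact method for the exponential map, under different hypotheses, using a Riemannian version of a perturbation theorem from [6].

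Section 2 fixes the assumptions. Section 3 shows that a Newton step exists. Section 4 contains the convergence theorems, the comparison with [2], and the counterexample.

## 2. Notions and standing assumptions

**Manifold, retraction.** We write $d$ for the Riemannian distance, $\mathbb B(y,t)$ for an open ball in $\mathcal M$, and $\mathbb B_y$ for the open unit ball of $T_y\mathcal M$. Parallel transport from $p$ to $q$ along a curve $\chi$ is the isometry $P_{\chi,p,q}$, and $\ell(\chi)$ is the length of $\chi$. By the Hopf–Rinow theorem, closed balls are compact and minimizing geodesics exist.

A *retraction* [1] is a smooth map $R:T\mathcal M\to\mathcal M$ with $R_y(0)=y$ and $(dR_y)_0=\mathrm{id}$ for all $y$. We call $(\mathbf r,C)$ a *normal pair* at $x$ if, for every $y\in\mathbb B(x,\mathbf r)$, the map $R_y$ is injective on $C\mathbb B_y$ and $R_y(C\mathbb B_y)\supset\mathbb B(x,\mathbf r)$. Then $R_y^{-1}$ denotes the inverse of this restriction.

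**Standing assumptions.** Fix $x\in\mathcal M$ and a normal pair $(\mathbf r,C)$ at $x$, and put $W=\mathbb B(x,\mathbf r)$. Let $0<\rho_1\le\rho_2$, and let $L_1,L_2:[0,\infty)\to[0,\infty)$ be nondecreasing $C^1$ functions vanishing at $0$. Throughout, we make the following assumptions of [2].

**(A0)** For $y\in W$ and $u,v\in C\mathbb B_y$,
$$\rho_1\|u-v\|\le d(R_y(u),R_y(v))\le\rho_2\|u-v\|.$$

**(A1)** If $(\mathbf r',C')$ is a normal pair at $p\in W$ and $\chi$ is a geodesic from $p$ to $q$ in $W\cap\mathbb B(p,\mathbf r')$, then $R_p^{-1}\circ R_q-P_{\chi,q,p}$ is $L_1(\ell(\chi))$-Lipschitz on the part of $C'\mathbb B_q$ where it is defined.

**(A2)** If $\chi$ is a geodesic from $p$ to $q$ in $W$, then $\|\mathscr Df(p)-\mathscr Df(q)P_{\chi,p,q}\|\le L_2(\ell(\chi))$.

Since $(dR_y)_0=\mathrm{id}$, we have $\rho_1\le1$. By (A0) and the inverse function theorem, $R_y^{-1}$ is smooth and $\rho_1^{-1}$-Lipschitz on $W$ for each $y\in W$. Hence $h_y$ is smooth on $W$, and

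$$h_y(y)=f(y),\qquad \mathscr Dh_y(y)=\mathscr Df(y). \tag{3}$$

If $y,z\in W$ and $0\in h_y(z)+F(z)$, then $z$ arises from $y$ by one step of (2), with $v=R_y^{-1}(z)$. We write $\operatorname{Lip}g$ for the Lipschitz constant of $g$ on $W$.

**Metric regularity.** Fix $\tau,r,s>0$ and put $\Phi=\mathscr Df(x)+F\circ R_x$. Each theorem assumes the inequality

$$\operatorname{dist}(u,\Phi^{-1}(\zeta))\le\tau\operatorname{dist}(\zeta,\Phi(u)) \tag{4}$$

on one of two regions.

**(R1)** Inequality (4) holds whenever $\|u\|<r$ and $\|\zeta+f(x)\|<s$.

**(R2)** Inequality (4) holds whenever $\|u\|\le r$ and $\operatorname{dist}(\zeta,\Phi(u))\le s$.

The graph of $\Phi$ is closed, so these distances are attained when finite.

**Constants.** Put

$$\rho=\rho_2/\rho_1,\qquad \mu=\|\mathscr Df(x)\|,\qquad K_j=\max_{[0,r]}|L_j'|,\qquad \bar r=\min\{\rho_1r,\rho_1C,\mathbf r\}\le r.$$

The constant of [2] and its corrected form are

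$$K_0=\rho^2\tau\{\mu K_1+K_2+L_1(r)K_2\},\qquad \widehat K=\rho^2\tau\Big\{\mu K_1+K_2+L_2(r)\sup_{0<t\le r}\frac{L_1(t)}t\Big\}.$$

Note that $L_j(t)\le K_jt$ on $[0,r]$. If $L_1$ is convex on $[0,r]$, the supremum equals $L_1(r)/r$, and therefore $\widehat K\le K_0$.

We fix any $K\ge K_0$; the choice in [2] is $K=K_0$. In the proofs we abbreviate

$$\kappa=\rho_2\tau,\qquad c=K/\rho,\qquad \hat c=\widehat K/\rho,\qquad a=\rho\tau(\mu K_1+K_2),\qquad b=c-a\ge\rho\tau L_1(r)K_2 .$$

## 3. Solvability of the Newton subproblem

The next statement says that an approximate solution of the Newton subproblem lies near an exact one.

**Proposition 3.1 (existence of a step).** *Let $d(x,y)<\bar r$ and $a\,d(x,y)\le\theta<1$. Given $z_0\in W$ and $w_0\in F(z_0)$, put*

$$\varepsilon=\|h_y(z_0)+w_0\|,\qquad D=\frac{\kappa\varepsilon}{1-\theta}.$$

*Suppose that $d(x,z_0)+D<\bar r$ and that one of the following holds:*

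*(i) (R1) is satisfied, $(z_0,w_0)=(x,-f(x))$, and $\varepsilon<(1-\theta)s$;*

*(ii) (R2) is satisfied and $\varepsilon\le s$.*

*Then there is $z\in W$ with $0\in h_y(z)+F(z)$ and $d(z_0,z)\le D$.*

The proof uses the following estimate, which is the only place where (A1) and (A2) enter.

**Lemma 3.2.** *If $d(x,p)+d(p,q)<\bar r$, then*

$$\kappa\operatorname{Lip}(h_p-h_q)\le\min\{a\,d(p,q)+b\,d(x,p),\ \hat c\,d(p,q)\}. \tag{5}$$

**Proof.** Let $t=d(p,q)$, and let $P$ be parallel transport from $q$ to $p$ along a minimizing geodesic. This geodesic lies in $\mathbb B(p,\mathbf r-d(x,p))\subset W$, and $(\mathbf r-d(x,p),C)$ is a normal pair at $p$. So (A1) and (A2) apply to it. For $z\in W$ and $v=R_q^{-1}(z)$,

$$h_p(z)-h_q(z)=f(p)-f(q)+\big(\mathscr Df(p)P-\mathscr Df(q)\big)v+\mathscr Df(p)\big(R_p^{-1}\circ R_q-P\big)(v).$$

The map $z\mapsto v$ is $\rho_1^{-1}$-Lipschitz, and (A2) gives $\|\mathscr Df(p)\|\le\mu+L_2(d(x,p))$. Hence

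$$\kappa\operatorname{Lip}(h_p-h_q)\le\rho\tau\big[L_2(t)+\mu L_1(t)+L_2(d(x,p))L_1(t)\big].$$

The first two terms contribute at most $at$. The last product is at most $K_2L_1(r)\,d(x,p)$, and also at most $L_2(r)L_1(t)$. These give the two bounds in (5). □

**Proof of Proposition 3.1.** Put $g=h_y-h_x$. Lemma 3.2 with $(p,q)=(x,y)$ gives $\kappa\operatorname{Lip}g\le\theta$. Consider

$$S=\big\{(z,w): z\in W,\ w\in F(z),\ (1-\theta)\,d(z_0,z)+\kappa\|h_y(z)+w\|\le\kappa\varepsilon\big\}.$$

This set contains $(z_0,w_0)$. It is compact, because $F$ has closed graph and the closed ball of radius $D$ about $z_0$ lies in $W$. Let $(z,w)$ minimize $\|h_y(z)+w\|$ over $S$, and let $e\le\varepsilon$ be the minimum. It suffices to show that $e=0$.

Put $u=R_x^{-1}(z)$ and $\zeta=\mathscr Df(x)u-h_y(z)=-f(x)-g(z)$. Since $\mathscr Df(x)u+w\in\Phi(u)$, we have $\operatorname{dist}(\zeta,\Phi(u))\le e$. Membership in $S$ gives $d(z_0,z)+\kappa e\le D$, so

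$$d(x,z)+\kappa e<\bar r,\qquad \|u\|+\tau e\le\rho_1^{-1}\big(d(x,z)+\kappa e\big)<\min\{r,C\}. \tag{6}$$

Inequality (4) applies to $(u,\zeta)$. In case (ii) this is because $e\le s$. In case (i) it is because

$$\|\zeta+f(x)\|=\|g(z)\|\le\|g(x)\|+\theta D/\kappa=\varepsilon/(1-\theta)<s.$$

So there is $u'$ with $\zeta\in\Phi(u')$ and $\|u'-u\|\le\tau e$. By (6) and (A0), the point $z'=R_x(u')$ satisfies $d(z,z')\le\kappa e$, lies in $W$, and has $R_x^{-1}(z')=u'$. The vector $w'=\zeta-\mathscr Df(x)u'$ belongs to $F(z')$, and

$$\|h_y(z')+w'\|=\|g(z')-g(z)\|\le\theta e.$$

In passing from $(z,w)$ to $(z',w')$, the first term of the inequality defining $S$ grows by at most $(1-\theta)\kappa e$, and the second falls by at least that amount. Thus $(z',w')\in S$. Minimality gives $e\le\theta e$, so $e=0$. □

## 4. Convergence of the Newton scheme

Integrating (5) bounds the linearization error.

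**Proposition 4.1.** *If $t=d(y,z)$ and $d(x,y)+t<\bar r$, then*

$$\kappa\|f(z)-h_y(z)\|\le\min\Big\{\frac a2t^2+b\,d(x,y)\,t,\ \frac{\hat c}2t^2\Big\}. \tag{7}$$

*If $d(x,y)<\bar r$, then*

$$\kappa\|f(x)-h_y(x)\|\le\frac c2\,d(x,y)^2. \tag{8}$$

**Proof.** Let $\gamma:[0,t]\to W$ be a unit-speed minimizing geodesic starting at $y$. By (3), the function $f-h_y$ vanishes at $y$, and its derivative at $\gamma(\nu)$ equals that of $h_{\gamma(\nu)}-h_y$. This derivative therefore has norm at most $\operatorname{Lip}(h_{\gamma(\nu)}-h_y)$.

For (7), let $\gamma$ end at $z$ and integrate (5) with $(p,q)=(y,\gamma(\nu))$. For (8), let $\gamma$ end at $x$ and use $(p,q)=(\gamma(\nu),y)$. This gives $\int_0^t[a\nu+b(t-\nu)]\,d\nu=ct^2/2$. □

**Theorem 4.2 (local convergence).** *Assume (A0)–(A2) and (R1). Suppose that $x$ solves (1) and that $2Kr\le1$. Put*

$$\sigma=\min\Big\{\bar r,\ \frac{\rho_1\tau s}{2Kr}\Big\},$$

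*where the second entry is $+\infty$ if $K=0$. Then for every $x_0\in\mathbb B(x,\sigma)$ the scheme (2) generates a sequence such that*

$$d(x_{k+1},x)\le\frac1{2\rho r}\,d(x_k,x)^2\le\frac12\,d(x_k,x),\qquad k\ge0. \tag{9}$$

*In particular, $x_k\to x$ quadratically.*

**Proof.** Suppose that $e=d(x_k,x)<\sigma$. Then $e<r$ and $ae\le ce\le1/2$. We apply Proposition 3.1(i) with $y=x_k$ and $\theta=1/2$. Its hypotheses hold because (8) gives

$$D=2\kappa\varepsilon\le ce^2\le e/2<\bar r,\qquad 2\varepsilon\le\frac{ce^2}\kappa\le\frac{Kre}{\rho_1\tau}<s .$$

We obtain $x_{k+1}$ with $d(x_{k+1},x)\le ce^2$. Since $c\le1/(2\rho r)$, this is (9), and the induction continues. □

The second theorem does not presuppose a solution.

**Theorem 4.3 (semi-local convergence).** *Assume (A0)–(A2) and (R2), with $K>0$. Put $\delta=\operatorname{dist}(0,f(x)+F(x))$ and $\beta=\rho_1\tau\delta$. Suppose that*

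$$0<\delta\le s,\qquad \alpha:=2K\beta\le1,\qquad \rho\eta\beta\le\bar r,\quad\text{where } \eta=\frac2{1+\sqrt{1-\alpha}}.$$

*Then (2) generates a sequence that starts at $x_0=x$, converges to a solution $x^*$ of (1), and has the following properties for all $k\ge0$.*

*(a) $d(x,x^*)\le\rho\eta\beta\le r$.*

*(b) $d(x_k,x^*)\le2\,d(x_k,x_{k+1})\le2^{1-k}\rho\beta$.*

*(c) If $\alpha<1$, the steps decrease quadratically:*

$$d(x_{k+1},x_{k+2})\le\frac{\widehat K}{2\rho\sqrt{1-\alpha}}\,d(x_k,x_{k+1})^2.$$

*(d) If $\alpha<1$ and $K\ge\widehat K$, then*

$$d(x_k,x^*)\le\rho\,\frac{4\sqrt{1-\alpha}}\alpha\,\frac{\lambda^{2^k}}{1-\lambda^{2^k}}\,\beta,\qquad \lambda=\frac{1-\sqrt{1-\alpha}}{1+\sqrt{1-\alpha}}. \tag{10}$$

*The condition $K\ge\widehat K$ is automatic if $L_1$ is convex on $[0,r]$.*

We first record the classical facts about the majorant $\omega(t)=\frac c2t^2-t+\rho\beta$. Its roots are

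$$t^*=\frac{1-\sqrt{1-\alpha}}c=\rho\eta\beta,\qquad t^{**}=\frac{1+\sqrt{1-\alpha}}c,$$

and it is positive and decreasing on $[0,t^*)$. Let $N(t)=t+\omega(t)/(1-ct)$ be its Newton map.

**Lemma 4.4.** *If $0\le t<t^*$, then $t<N(t)<t^*$. The iterates $t_0=0$, $t_{k+1}=N(t_k)$ satisfy*

$$t_1=\rho\beta,\qquad t_{k+2}-t_{k+1}=\frac{c\,(t_{k+1}-t_k)^2}{2(1-ct_{k+1})}.$$

*If $\alpha<1$, then $t^*-t_k$ equals the right-hand side of (10).*

**Proof.** Taylor's formula gives $\omega(N(t))=\frac c2(N(t)-t)^2$, which yields the recurrence. For either root $\bar t$, it also gives

$$\bar t-N(t)=\frac{c\,(\bar t-t)^2}{2(1-ct)}.$$

Hence $N(t)<t^*$, and the ratio $(t^*-t_k)/(t^{**}-t_k)$ is squared at each step. This ratio therefore equals $\lambda^{2^k}$. Solving for $t^*-t_k$ and using $t^{**}-t^*=4\rho\beta\sqrt{1-\alpha}/\alpha$ gives the last claim. □

**Proof of Theorem 4.3.** We construct points $x_k$ and vectors $w_k\in F(x_k)$. Write

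$$d_k=d(x_k,x_{k+1}),\qquad \ell_k=d_0+\dots+d_{k-1},\qquad \varepsilon_k=\|f(x_k)+w_k\|.$$

The induction hypothesis is

$$\ell_k<t^*,\qquad \kappa\varepsilon_k\le\omega(\ell_k). \tag{11}$$

Since $\kappa\delta=\rho\beta=\omega(0)$, it holds for $k=0$ if we choose $w_0\in F(x)$ with $\varepsilon_0=\delta$.

Assume (11). We apply Proposition 3.1(ii) with $y=z_0=x_k$, the vector $w_k$, and $\theta=a\ell_k\le c\ell_k<1$. Its hypotheses hold because $\varepsilon_k\le\delta\le s$ and

$$d(x,x_k)+D\le\ell_k+D\le N(\ell_k)<t^*\le\bar r.$$

We obtain $x_{k+1}$, with $w_{k+1}:=-h_{x_k}(x_{k+1})\in F(x_{k+1})$ and $\ell_{k+1}<t^*$. The bound $d_k\le D$ and (7) read

$$(1-a\ell_k)\,d_k\le\kappa\varepsilon_k,\qquad \kappa\varepsilon_{k+1}\le\min\Big\{\frac a2d_k^2+b\ell_kd_k,\ \frac{\hat c}2d_k^2\Big\}. \tag{12}$$

Since $\omega(\ell_k)\ge(1-a\ell_k)d_k$, we get

$$\omega(\ell_{k+1})=\omega(\ell_k)-(1-c\ell_k)d_k+\frac c2d_k^2\ge b\ell_kd_k+\frac c2d_k^2\ge\kappa\varepsilon_{k+1}.$$

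This closes the induction.

*Convergence, (a) and (c).* As $\sum_kd_k\le t^*$, the sequence converges to a point $x^*$ satisfying (a). By (12), $\varepsilon_k\to0$, so $w_k\to-f(x^*)$. The graph of $F$ is closed, hence $x^*$ solves (1). Assertion (c) follows from (12), because $1-a\ell_{k+1}\ge1-ct^*=\sqrt{1-\alpha}$.

*Proof of (d).* We have $d_0\le\rho\beta=t_1-t_0$. If $\hat c\le c$, then (12) gives

$$d_{k+1}\le\frac{c\,d_k^2}{2(1-c\ell_{k+1})}.$$

Comparison with the recurrence of Lemma 4.4 yields $d_k\le t_{k+1}-t_k$ for all $k$, by induction. Summing gives $d(x_k,x^*)\le t^*-t_k$, which is (10).

*Proof of (b).* It suffices to show that $d_{k+1}\le d_k/2$ for all $k$. Put $T_k=\ell_k+2d_k$. By (12), the halving holds at index $k$ whenever

$$aT_k+2b\ell_k\le1, \tag{13}$$

and it then implies $T_{k+1}\le T_k$. For $k=0$, condition (13) follows from $2(a+b)d_0\le\alpha\le1$. The same inequality and (12) give

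$$T_1\le d_0+\frac{ad_0^2}{1-ad_0}=\frac{d_0}{1-ad_0}\le\frac1{a+2b}.$$

Since $\ell_k\le T_k$, induction gives $T_k\le T_1$ and (13) for every $k\ge1$. □

**Remark 4.5 (comparison with [2]).** Take $K=K_0$.

*The local theorem.* The radius in [2, (26)] is at most $\min\{\rho_1r,\rho_1C,\rho_1\tau s/(2Kr)\}$. So every starting point in $W$ allowed there is allowed in Theorem 4.2. The constant $1/(2\rho r)$ in (9) is at most the constant $\rho/(2r)$ in [2, (27)].

Both repairs mentioned in the introduction are needed. First, the printed radius can exceed $\mathbf r$, while no hypothesis controls $\mathscr Df$ outside $W$. Second, the printed $K^*$ is $K_0/\tau$, although the proof in [2] computes with $K_0$. To see that the factor matters, take $\mathcal M=\mathbb R$, $R_y(v)=y+v$, $F\equiv\{0\}$, $f(z)=\frac14\sin z$, $x=0$ and $r=2$, with $s,\mathbf r,C$ large. The printed hypotheses hold with $K^*=1/4$ and give the radius $2$. Yet no Newton step exists from $\pi/2$.

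*The semi-local theorem.* Hypotheses (i) and (iv) of [2, Theorem 4.3] are (R2) and $\alpha\le1$, and (ii) implies $\delta\le s$. Hypothesis (v) implies $\rho\eta\beta\le\bar r$; the unsubscripted $\rho$ printed there stands for $\rho_2$, as the proof in [2] shows. If $\delta=0$, the constant sequence works. Our (a) is [2, (31)], and (b) contains the second line of [2, (32)]. Formula (10) is the first line. For arbitrary $L_1$, it holds when the hypotheses are met with $K=\max\{K_0,\widehat K\}$.

The need for $\widehat K$ comes from [2, Proposition 4.1], where the distance to the centre of $W$ is replaced by the distance to the current point. The following example shows that the statement itself is affected.

**Example 4.6 (failure of (10) with $K=K_0$).** Let $\mathcal M=\mathbb R$, $x=0$ and $\delta=1/48$. For an integer $j\ge1$, put

$$f(z)=\delta+\frac{z^2}2,\qquad F(z)=\{-z\},\qquad \psi(t)=\frac t2+\frac{\arctan jt}{2j},\qquad R_y(v)=y+\psi^{-1}(v).$$

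We have $\psi'(0)=1$, $\frac12\le\psi'\le1$ and $|\psi''|\le j/2$. So $R$ is a retraction, $(\mathbf r,C)=(1,2)$ is a normal pair, and (A0) holds with $\rho_1=1$, $\rho_2=2$. With $z=R_q(v)$,

$$\big|(R_p^{-1}\circ R_q)'(v)-1\big|=\Big|\frac{\psi'(z-p)}{\psi'(z-q)}-1\Big|\le\min\{1,j|p-q|\}.$$

Thus (A1) holds with $L_1(t)=2jt/(1+jt)$. Also (A2) holds with $L_2(t)=t$, and $\mu=0$. The map $\Phi=-\psi^{-1}$ satisfies (4) everywhere with $\tau=1$.

Take $r=s=1$. Then $8\le K_0<12$, $\beta=\delta$, $\frac13\le\alpha<\frac12$ and $\eta\beta<1/24$. All hypotheses of [2, Theorem 4.3] are satisfied. Moreover $\lambda<1/5$, and the right-hand side of (10) is at most $5^{-2^k}$. So (10) would imply, for every $j$,

$$|x_5-x_4|\le2\cdot5^{-16}<2\cdot10^{-11}.$$

On the other hand, every sequence generated by (2) satisfies

$$\big|(1-x_k/2)\,x_{k+1}-\delta\big|\le|x_k|/j.$$

As $j\to\infty$, each $x_k$ therefore tends to $\xi_k$, where $\xi_0=0$ and $\xi_{k+1}=\delta/(1-\xi_k/2)$. These numbers lie in $[0,2\delta]$ and satisfy $\xi_{k+1}-\xi_k\ge\frac\delta2(\xi_k-\xi_{k-1})$. Hence

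$$\xi_5-\xi_4\ge\delta(\delta/2)^4>2\cdot10^{-10}.$$

For large $j$, no Newton sequence starting at $0$ satisfies (10).

## 5. Concluding Remarks

Both convergence theorems follow from the estimate (5) and the minimization in Proposition 3.1. Because we integrate along geodesics that stay in $W$ by the triangle inequality, the convexity of $W$ assumed in [2] is not needed. Example 4.6 concerns only the explicit constant in (10): under the original hypotheses with $\alpha<1$, parts (b) and (c) of Theorem 4.3 still give R-quadratic convergence. Our argument uses compactness, and we make no claim about infinite-dimensional manifolds.
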